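# The Cost of Merging Premises in Fragments of Propositional Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyersdorff, Meier, Thomas, and Vollmer showed that, outside the linear fragments of propositional logic, implication from a set of premises has the same complexity as implication from a single premise. We ask whether a set of premises of total size $n$ that is equivalent to one formula of its fragment is also equivalent to a short one. For every finite set $B$ of Boolean connectives, the worst-case size is either polynomial or between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$, and we determine which. In the exponential cases two premises suffice, and even $B$-circuits need size $2^{n^{\Omega(1)}}$. We also classify all pairs of nested fragments for which the smaller one defines its functions as succinctly as the larger one, up to a polynomial. All lower bounds are unconditional.

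## 1. Introduction

Since Lewis' work on satisfiability [12], many problems of propositional logic have been classified by the set $B$ of connectives allowed in the input. The answer usually depends only on the clone $[B]$ of functions definable from $B$, and so can be read off Post's lattice [15]. Beyersdorff, Meier, Thomas, and Vollmer [2] classified the implication problem $\Gamma\models\varphi$ in this way. They also proved that restricting $\Gamma$ to a singleton changes the complexity only for linear connectives.

If conjunction is definable from $B$, the reason is plain: one conjoins the premises. But their result also covers fragments without conjunction, where the reductions rewrite both sides of the implication and simulate constants by fresh variables. Can it be improved to a replacement of $\Gamma$ by one short premise that serves for all conclusions? To exclude a mere lack of expressive power, we assume that $\Gamma$ is equivalent to some $B$-formula.

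We answer this question for every finite $B$ (Theorem 12). Polynomial size suffices outside one infinite family of clones. Inside that family there are two premises of total size $n$ that are equivalent to a single $B$-formula, although every $B$-formula implying both has size $2^{\Omega(n/\log n)}$. This is optimal up to the logarithm. A second example gives the bound $2^{n^{\Omega(1)}}$ for $B$-circuits. Both results apply, for instance, when $B$ consists of the monotone connective "at least two out of four".

More generally, we determine all pairs $[B]\subseteq[B']$ for which $B'$-formulae defining functions in $[B]$ have polynomial-size translations into $B$ (Theorem 2). In particular, we determine when constants can be removed from a formula at polynomial cost without changing its meaning (Corollary 11).

For $[B]=[B']$, polynomial translations are known. Pratt [16] gave them for complete bases and Ugol'nikov [21] for all clones; see [3] for a survey of succinctness in fragments. Thomas [20] gave efficiently computable translations, which for the clones at issue here use an additional $\land$ or $\lor$. For $[B]\ne[B']$, the gap between monotone and general formulae [17] is a known obstacle. We exhibit another one, which is present even when both fragments are monotone.

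The closest work is that of Kozachinskiy and Podolskii [11]. Building on Cohen et al. [6], they characterized the depth of constant-free threshold circuits by a multiparty communication game, and derived upper bounds from it. Our main step is to show that the three-player game can be hard for functions with short monotone formulae. Our instances become easy as soon as any two players pool their inputs, so splitting the players into two groups cannot prove the bound. Other limits of such partition arguments are discussed in [7].

## 2. Preliminaries

All sets of connectives are finite and fixed, and hidden constants may depend on them. The *size* of a formula or circuit is its number of nodes. The constants $0,1$ count as unary connectives and are not available for free. We write $f\models g$ if every model of $f$ is a model of $g$. Substituting a variable of $f$ for the variables of $g$ that do not occur in $f$ preserves $f\models g$ and $g\models f$. We may therefore ignore such extra variables.

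In a communication protocol, each player sees only its own input, messages are broadcast, and the transcript determines the output. Protocols are deterministic unless stated otherwise.

Replacing connectives by their definitions multiplies depth by a constant, and a formula of depth $d$ has size $2^{O(d)}$. We also use the following results.

**Fact A** ([19, 24]). A $B$-formula of size $n$ is equivalent to an $\{\land,\lor,\neg,0,1\}$-formula of depth $O(\log n)$. Negation is not needed if all members of $B$ are monotone.

**Fact B** ([5, 17]). The function $\mathrm{PM}_m$, which tests a bipartite graph on $m+m$ vertices for a perfect matching, has formulae of depth $O(\log^2m)$. Its monotone formulae need depth $\Omega(m)$.

**Fact C** ([9, Theorem 3], applied to expanders). For all large $N$ there is an unsatisfiable system of $O(N)$ constraints of bounded arity on $O(N)$ Boolean variables with the following property. Let $\pi$ map each assignment to a constraint that it violates. Then there are an assignment $\alpha$ violating exactly one constraint and $t=\Omega(N/\log N)$ disjoint sets of variables such that flipping any one of these sets in $\alpha$ changes the value of $\pi$.

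## 3. Boolean Clones

We write $[B]$ for the set of functions defined by $B$-formulae. The dual of $f$ is $\neg f(\neg x_1,\dots,\neg x_n)$. The clones that we need are listed below, where $c\in\{0,1\}$ and $2\le k<\infty$.

| Name | Members |
|---|---|
| $\mathsf M$ | monotone functions |
| $\mathsf R_2$ | functions with $f(x,\dots,x)=x$ |
| $\mathsf S^k_c$ | functions for which any $k$ tuples of $f^{-1}(c)$, repetitions allowed, have $c$ in a common coordinate |
| $\mathsf S^k_{c2}$, $\mathsf S^k_{c0}$ | $\mathsf S^k_c\cap\mathsf R_2$ and $\mathsf S^k_c\cap\mathsf R_2\cap\mathsf M$ |
| $\mathsf S_c$, $\mathsf S_{c2}$, $\mathsf S_{c0}$ | the intersections of the respective clones over all $k$ |
| $\mathsf D$, $\mathsf D_1$, $\mathsf D_2$ | self-dual functions, $\mathsf D\cap\mathsf R_2$, and $\mathsf D\cap\mathsf M$ |
| $\mathsf V$, $\mathsf E$, $\mathsf L$ | disjunctions, conjunctions, and affine functions, each including the constants |

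Let $\mathrm{th}_k(x_1,\dots,x_k)$ be true iff at most one argument is false. Thus $\mathrm{th}_2$ is disjunction and $\mathrm{th}_3$ is majority. The clones $\mathsf S_{10}$ and $\mathsf S_{12}$ are generated by $x\land(y\lor z)$ and $x\land(y\lor\neg z)$, respectively. Adding $\mathrm{th}_{k+1}$ gives $\mathsf S^k_{10}$ and $\mathsf S^k_{12}$. Post's lattice [4, 15] shows the following.

- **(P1)** Every clone is contained in $\mathsf V$, $\mathsf E$ or $\mathsf L$, or contains $\mathsf S_{00}$ or $\mathsf S_{10}$, or is one of $\mathsf D,\mathsf D_1,\mathsf D_2$.
- **(P2)** A clone containing $\mathsf S_{10}$ contains $\lor$, or is contained in $\mathsf S_1$, or lies between $\mathsf S^k_{10}$ and $\mathsf S^k_1$ for some $k$. Hence it contains $\mathrm{th}_k$ whenever it is not contained in $\mathsf S^k_1$. If it is not contained in $\mathsf M$, it contains $\mathsf S_{12}$.
- **(P3)** A clone containing $\mathsf D_2$ contains $\mathsf D_1$ or is contained in $\mathsf M$, $\mathsf S^2_0$ or $\mathsf S^2_1$.

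We call $B$ *$c$-critical of degree $k$* if

$$\mathsf S^k_{c0}\subseteq[B]\subseteq\mathsf S^k_c\ \text{ and }\ 3\le k<\infty,\qquad\text{or}\qquad \mathsf S^2_{c2}\subseteq[B]\subseteq\mathsf S^2_c\ \text{ and }\ k=2.$$

In the *$k$-game* of a function $f\in\mathsf S^k_1$, each of $k$ players receives a model of $f$, and they must find a variable true in all these models. We state the next result in its dual form.

**Fact D** ([11, Theorem 6]). If the $k$-game of $f$ has a $d$-bit protocol, then $f\models\eta$ for some $\{\mathrm{th}_{k+1}\}$-formula $\eta$ of depth $O(d)$.

We need the easy converse for arbitrary connectives and in terms of size.

**Lemma 1.** *If $B\subseteq\mathsf S^k_1$, then the $k$-game of a $B$-formula of size $S$ has a protocol with $O(\log S)$ bits.*

*Proof.* Call a node *good* if it is true under all $k$ assignments. Testing a node takes $k$ bits. The root is good, and every good inner node has a good child because $B\subseteq\mathsf S^k_1$.

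The players maintain a subtree that has a good root and contains every good child of each of its nodes. They test a non-root node that splits it into two parts, each holding a constant fraction of the nodes. If the node is good they keep the part rooted there, and otherwise they discard that part. After $O(\log S)$ rounds one node remains. It is good and has no good child, so it is a variable. ∎

## 4. The Cost of Changing the Connectives

Let $[B]\subseteq[B']$. Define $\mathrm{tr}_{B',B}(n)$ as the least $S$ such that every $B'$-formula of size at most $n$ that defines a function in $[B]$ is equivalent to a $B$-formula of size at most $S$.

**Theorem 2.** *Let $B,B'$ be finite sets of Boolean functions with $[B]\subseteq[B']$. Then $\mathrm{tr}_{B',B}(n)$ is*

1. *between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$ if $B$ is $c$-critical of degree $k$ and $B'\not\subseteq\mathsf S^k_c$;*
2. *superpolynomial if $B\subseteq\mathsf M$, $B'\not\subseteq\mathsf M$, and $[B]$ contains $\mathsf S_{00}$ or $\mathsf S_{10}$, and also if $[B]=\mathsf D_2$ and $\mathsf D_1\subseteq[B']$;*
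3. *polynomially bounded in all other cases.*

*In the first case, translations into $B$-circuits need size $2^{n^{\Omega(1)}}$.*

The main new assertions are the lower bounds of case 1 for $k\ge3$. For $k=2$, two-party monotone lower bounds would suffice, and circuits over majority and implication were already studied by Ugol'nikov [22]. Case 2 rests on Fact B, and exponential upper bounds for arbitrary clones go back to [23].

The proof occupies Lemmas 3–10. We begin with the lower bounds, which share one construction.

A *triad* consists of sets of variables $W_0\subseteq W$ and, for $i=1,2,3$, a finite set $\Omega_i$, a map $e_i:\Omega_i\to\{0,1\}^W$, and an $\{\land,\lor\}$-formula $F_i$ over $W$. We require:

- **(T1)** Every $e_i(\omega)$ is a model of $F_i$.
- **(T2)** Any three models of $F_1,F_2,F_3$, respectively, have a common true variable.
- **(T3)** Any $e_1(\omega_1)$ and $e_2(\omega_2)$ have a common true variable in $W_0$, and every $e_3(\omega_3)$ makes all of $W_0$ true.

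For $i=1,2$ we fix a surjective decoding of the bit strings of some length onto $\Omega_i$. For $v\in W_0$, let $\chi_{i,v}$ be a Boolean formula computing $e_i(\omega)(v)$ from a code of $\omega$. The *size* of the triad is $|W|$ plus the sizes of all $F_i$ and $\chi_{i,v}$. Condition (T3) and the $\chi_{i,v}$ serve only to cover $k=2$.

In the *game* of the triad, player $i$ receives $\omega_i\in\Omega_i$. A *solution* is a variable true under all three $e_i(\omega_i)$. Any two players together know the complement of the bitwise conjunction of their assignments. By (T2), it falsifies the formula of the remaining player. Pooling two inputs therefore leaves a Karchmer–Wigderson game [10] of logarithmic cost.

A *box dag* for the game is a rooted acyclic graph whose nodes $g$ carry boxes $A^1_g\times A^2_g\times A^3_g\subseteq\Omega_1\times\Omega_2\times\Omega_3$. The root carries the full product. The box of an inner node is covered by the boxes of its children. For each leaf, some variable is a solution throughout its box.

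**Lemma 3.** *Let $B$ be $1$-critical of degree $k$. For every triad of size $N$ there are functions $f_1,f_2$ such that, with $f=f_1\lor f_2$:*

*(a) $f\in[B]$.*

*(b) $f_1$ and $f_2$ have $B$-formulae of size $O(N)$. If $[B]\subseteq[B']$ and $B'\not\subseteq\mathsf S^k_1$, then $f$ has a $B'$-formula of size $O(N)$.*

*(c) A $B$-formula of size $S$ implied by $f$ yields an $O(\log S)$-bit protocol for the triad. A $B$-circuit of size $S$ implied by $f$ yields a box dag of bounded out-degree with at most $S$ nodes.*

*Proof.* If $k\ge3$, let $G_i=F_i$ for $i\le3$ and $G_i=\bigwedge W$ for $3<i\le k$. If $k=2$, let $G_i=\bigwedge_{v\in W_0}(\neg\chi_{i,v}\lor v)$, with disjoint sets of new code variables for $i=1,2$. By (T2) or (T3), any models of $G_1,\dots,G_k$ have a common true variable. With new variables $s_1,\dots,s_k$, put

$$h_i=(s_i\lor G_i)\land\bigwedge_{j\ne i}s_j,\qquad f_1=h_1,\qquad f_2=h_2\lor\dots\lor h_k .$$

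(a) A model of $f$ falsifies at most one $s_i$. If $k$ models have no common true $s_j$, then after renumbering the $i$th model falsifies $s_i$ and hence satisfies $G_i$. Thus $f\in\mathsf S^k_1$. Moreover, $f\in\mathsf R_2$, and $f$ is monotone if $k\ge3$.

(b) Let $[B]\subseteq[C]$. As in [12], $\land$ and $\lor$ have $(C\cup\{0,1\})$-definitions in which each argument occurs once, and so does $\neg$ if $C\not\subseteq\mathsf M$. Indeed, if $C\subseteq\mathsf M$, then a member outside $\mathsf V$ restricts to $\land$ and a member outside $\mathsf E$ restricts to $\lor$. Otherwise some member restricts to $\neg$, and a member outside $\mathsf L$ restricts to a non-affine binary function, which is a conjunction up to negations.

Hence $G_i$ has a $(C\cup\{0,1\})$-formula of size $O(N)$. Following [2], we replace its constants by variables: $0$ by $s_i$, and $1$ by some $s_j$ with $j\ne i$. This does not change $h_i$. Now $f_1$ and $f_2$ arise by applying fixed functions from $\mathsf S_{10}$ to these $C$-formulae and $s_1,\dots,s_k$. For the first claim take $C=B$. For the second take $C=B'$, and use (P2) and $f=\mathrm{th}_k(s_1,\dots,s_k)\land(f_1\lor f_2)$.

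(c) For $i\le\min(k,3)$, player $i$ extends $e_i(\omega_i)$ by $s_i=0$ and $s_j=1$ for $j\ne i$. If $k=2$, it drops $W\setminus W_0$, puts a code of $\omega_i$ on its own code variables, and puts zeros on those of the other player. For $3<i\le k$, take the fixed assignment in which only $s_i$ is false.

These are $k$ models of $f$, and any variable true in all of them is a solution. Lemma 1 gives the protocol. For a circuit, label each node by the set of triples for which it is true under all $k$ assignments. These sets are boxes, and they form a box dag because $B\subseteq\mathsf S^k_1$. ∎

In both of our triads, each *pair* of players jointly holds a copy of an assignment to an unsatisfiable system. A solution exhibits a violated constraint or a disagreement between the copies. No single player can alter all three copies, and this is what makes (T2) attainable with short monotone formulae.

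The first triad uses the gadget and random self-reduction of Göös and Pitassi [9]. Its analysis uses the conditional information method of [1].

**Lemma 4.** *There are triads of size $O(N)$ whose games need $\Omega(N/\log N)$ bits of communication.*

*Proof.* Take the system of Fact C, without unused variables. For $x,y\in\mathbb Z_4$, let $g(x,y)=1$ iff $x+y\in\{2,3\}$. Put $\Sigma=\mathbb Z_4^2$. A triple $\sigma\in\Sigma^3$ with components $\sigma^i=(x_i,y_i)$ has three *readings*,
$$g(x_1,y_2),\qquad g(x_2,y_3),\qquad g(x_3,y_1).$$
Let $Z_c$ be the set of triples whose readings all equal $c$. Changing one component leaves one reading unchanged. Hence every box contained in $Z_0\cup Z_1$ is contained in $Z_0$ or in $Z_1$.

*The triad.* An input $\omega\in\Omega_i$ assigns an element $\omega_j\in\Sigma$ to each variable $j$ of the system. The set $W$ has two kinds of variables, and $W_0$ consists of the second kind.

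- There is a variable $u_{j,\sigma}$ for every $j$ and every $\sigma\notin Z_0\cup Z_1$. It is true in $e_i(\omega)$ iff $\sigma^i=\omega_j$.
- There is a variable $v_{C,\sigma}$ for every constraint $C$, with scope $J_C$, and every $\sigma\in(\Sigma^3)^{J_C}$ whose first readings violate $C$. For $i=1,2$ it is true in $e_i(\omega)$ iff $\sigma^i$ agrees with $\omega$ on $J_C$. For $i=3$ it is always true.

Let $P^i_{j,a}$ be the conjunction of the $u_{j,\sigma}$ with $\sigma^i=a$. Let $Q^i_{C,a}$ be the conjunction of the $v_{C,\sigma}$ that player $i$ makes true when holding $a$ on $J_C$. Define
$$F_i=\bigwedge_C\ \bigvee_{a\in\Sigma^{J_C}}\Big(Q^i_{C,a}\land\bigwedge_{j\in J_C}P^i_{j,a_j}\Big).$$
The size is $O(N)$, and (T1) is immediate. Condition (T3) holds because the first readings violate some constraint.

For (T2), take three models with no common true $u$-variable. Let $A^i_j$ be the nonempty set of those $a$ for which the $i$th model satisfies $P^i_{j,a}$. Then $A^1_j\times A^2_j\times A^3_j$ lies in $Z_0\cup Z_1$, and hence in $Z_{\alpha_j}$ for some bit $\alpha_j$. The assignment $\alpha$ violates some $C$. The $i$th model satisfies a disjunct $a^i$ of the conjunct for $C$ in $F_i$. Then $v_{C,(a^1,a^2,a^3)}$ exists and is true in all three models.

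*Reduction to a decision problem.* Consider a $b$-bit protocol. On inputs from $\prod_jZ_{\alpha_j}$, its output names a constraint violated by $\alpha$. Let $\pi(\alpha)$ be a constraint named most often on this set. Fact C yields $\alpha$, its unique violated constraint $C$, and disjoint sets $J_1,\dots,J_t$.

Suppose that the players hold triples $U_l\in Z_{c_l}$ for $l=1,\dots,t$. Let $\alpha'$ be $\alpha$ with the sets $J_l$ flipped for which $c_l=1$. With public coins and no communication, they can generate a uniform element of $\prod_jZ_{\alpha'_j}$. For $j\in J_l$ they copy $U_l$ and add $2\alpha_j$ to each $x_i$. To each pair $(x_i,y_{i+1})$, indices modulo 3, they then apply an independently chosen one of the eight maps
$$(x,y)\mapsto(x+a,\ y-a),\qquad (x,y)\mapsto(a-x,\ 1-a-y)\qquad(a\in\mathbb Z_4).$$
These send a pair to each of the eight pairs with the same value of $g$. All other positions are sampled publicly.

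The players run the protocol and accept if it names $C$. They accept with probability $1$ if all $c_l=0$, and with probability at most $1/2$ if exactly one $c_l=1$. Note that this procedure can be run on arbitrary $U_l\in\Sigma^3$.

*The information bound.* Join two elements of $Z_0$ by an edge if they differ in exactly one of their six entries. This graph is a product of three 8-cycles, so it is connected. Let $K_1,\dots,K_t$ be independent uniform edges, and let $U_l$ be a uniform endpoint of $K_l$. Let $R$ denote the coins and $\Pi$ the transcript. The $U_l$ are independent given $K$ and $R$, so
$$b\ \ge\ I(U;\Pi\mid K,R)\ \ge\ \sum_l I(U_l;\Pi\mid K,R).$$
It suffices to show that each term is $\Omega(1)$.

Fix $l$. Let $T_o(\sigma)$ be the probability that $(R,(K_{l'})_{l'\ne l},\Pi)$ equals $o$ when $U_l$ is replaced by $\sigma\in\Sigma^3$. Along an edge only one player's input varies. So the three inputs are independent given the edges, and $T_o$ has the form $T^1(\sigma^1)T^2(\sigma^2)T^3(\sigma^3)$ with nonnegative factors.

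Let $\Delta_o$ be the sum of $|T_o(\sigma)-T_o(\sigma')|$ over all edges $\{\sigma,\sigma'\}$. Fix $\sigma_0\in Z_0$ and $\sigma_1\in Z_1$. We claim that
$$T_o(\sigma_0)-T_o(\sigma_1)\le24\Delta_o. \tag{1}$$
Put $\lambda=T_o(\sigma_0)$. We may assume $\lambda>2\Delta_o$. By connectivity, $T_o>\lambda/2$ on $Z_0$. Hence all factors are positive, and traversing an edge multiplies $T_o$ by at least $1-2\Delta_o/\lambda$.

Every change of a component $\sigma^i$ by $\pm1$ in one entry occurs along some edge. By the product form, the same bound on the ratio holds for such steps anywhere in $\Sigma^3$. At most twelve steps lead from $\sigma_0$ to $\sigma_1$. Thus $T_o(\sigma_1)\ge\lambda(1-2\Delta_o/\lambda)^{12}\ge\lambda-24\Delta_o$, which proves (1).

Summing (1) over the accepting $o$ gives $\sum_o\Delta_o\ge1/48$. The graph has constant size. So for some edge, the distributions of $o$ at its two endpoints have statistical distance $\Omega(1)$. The edge $K_l$ equals this edge with constant probability, and Pinsker's inequality gives $I(U_l;\Pi\mid K,R)=\Omega(1)$. ∎

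For circuits we extend the dag-like lifting method of [8, 13] to a three-player form of the clique–colouring problem [18]. Let $m$ be large and $q=m-1$, and write $[m]=\{1,\dots,m\}$.

A *pointer* is an element of $[m^6]^m$. For $I\subseteq[m]$, a nonempty set of pointers is *$I$-spread* if its members agree on $I$ and, for every $J\subseteq[m]\setminus I$, any given values on $J$ are taken by at most an $m^{-5|J|}$ fraction of them. The following lemma is a standard step in lifting arguments.

**Lemma 5.** *Let $X$ be a set of pointers. The members of $X$ that lie in no $I$-spread subset of $X$ with $|I|<w$ form at most an $m^{-w}$ fraction of all pointers.*

*Proof.* Let $X'\ne\emptyset$ be the set of these members. Choose a maximal $I$ on which at least an $m^{-5|I|}$ fraction of $X'$ agree. By maximality, the agreeing pointers form an $I$-spread set, so $|I|\ge w$. Hence $|X'|\le m^{5|I|}m^{6(m-|I|)}\le m^{6m-w}$. ∎

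A set $T\subseteq[q]^P$ *shatters* $Q\subseteq P$ if its projection to $Q$ is all of $[q]^Q$. Put $\theta=(2/3)^{m^2}$.

**Lemma 6.** *Let $T\subseteq[q]^P$ have density greater than $\theta$. Let $Q$ be a random subset of $P$ with $|Q|\le2m$ and $\Pr[Q\supseteq Q_0]\le m^{-5|Q_0|}$ for all $Q_0$. Then $T$ shatters $Q$ with probability greater than $1/2$.*

*Proof.* Let $H$ contain each element of $P$ independently with probability $1/q$. We first show a weighted form of Pajor's lemma [14]: every $T$ shatters $H$ with probability at least the density of $T$.

This is clear for $P=\emptyset$. Otherwise split $T$ into $q$ sections by the value at one coordinate, and condition on the part $H'$ of $H$ outside that coordinate. Suppose that $a$ of the sections shatter $H'$. Then $T$ shatters $H$ with conditional probability at least $1-1/q$ if $a\ge1$, and with probability $1$ if $a=q$. The probability is thus always at least $a/q$, and induction on $|P|$ proves the claim.

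Now suppose the lemma fails. Let $Q',Q''$ be independent copies of $Q$ conditioned on not being shattered. Then $\Pr[Q''\supseteq Q_0]\le2m^{-5|Q_0|}$. Let $H_0$ contain each element independently with probability $m^{-3}$, and put $\xi=\mathbb E_{Q'}\big[m^{3|Q'|}\,\mathbf 1_{Q'\subseteq H_0}\big]$. Then $\mathbb E\,\xi=1$ and
$$\mathbb E\,\xi^2=\mathbb E\,m^{3|Q'\cap Q''|}\le\mathbb E_{Q'}\sum_{Q_0\subseteq Q'}2m^{-2|Q_0|}\le2(1+m^{-2})^{2m}\le3 .$$
By Cauchy–Schwarz, $H_0$ contains an unshattered set with probability at least $1/3$. Since $m^2\cdot m^{-3}\le1/q$, we can couple $H$ so that it contains $m^2$ independent copies of $H_0$. So $H$ is shattered with probability at most $\theta$, a contradiction. ∎

**Lemma 7.** *There are triads of size $m^{O(1)}$ whose box dags of out-degree at most $d$ have $m^{\Omega(m)}$ nodes, for every fixed $d$.*

*Proof.* A *table* is a map $[m]\times[m^6]\to[q]$. Player 1 holds a pointer $p$, player 2 holds two tables $\gamma,\delta$, and player 3 holds a pointer $r$ and a table $\beta$.

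*The triad.* Below, $j,j'$ range over $[m]$ with $j<j'$, the indices $a,a',b,b'$ range over $[m^6]$, and $c,c'$ range over $[q]$. The variables are true under the following conditions, and $W_0$ consists of the $v$-variables.

| | player 1 | player 2 | player 3 |
|---|---|---|---|
| $u_{j,a,b,c}$ | $p_j=a$ | $\gamma(j,a)\ne c$ or $\delta(j,b)\ne c$ | $r_j=b$ and $\beta(j,a)=c$ |
| $v_{j,a,j',a'}$ | $p_j=a$ and $p_{j'}=a'$ | $\gamma(j,a)=\gamma(j',a')$ | always |

With $P_{j,a}=\bigwedge_{b,c}u_{j,a,b,c}$, define

$$\begin{aligned}
F_1&=\bigwedge_{j<j'}\ \bigvee_{a,a'}\big(v_{j,a,j',a'}\land P_{j,a}\land P_{j',a'}\big),\\
F_2&=\bigwedge_{j,a,a',b,\ c\ne c'}\big(u_{j,a,b,c}\lor u_{j,a',b,c'}\big)\ \land\bigwedge_{j<j',\,a,a',b,b',c}\big(u_{j,a,b,c}\lor u_{j',a',b',c}\lor v_{j,a,j',a'}\big),\\
F_3&=\bigwedge W_0\ \land\ \bigwedge_j\bigvee_b\bigwedge_a\bigvee_c u_{j,a,b,c}.
\end{aligned}$$

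The size is polynomial and (T1) is immediate. Condition (T3) is the pigeonhole principle for the $m$ values $\gamma(j,p_j)$.

For (T2), suppose that models of $F_1,F_2,F_3$ have no common true variable. By $F_3$, there are $b_j$ and $c_{j,a}$ such that all $u_{j,a,b_j,c_{j,a}}$ are true in the third model. Whenever the first model satisfies $P_{j,a}$, this variable is false in the second. For each $j$ such an $a$ exists, and the binary clauses of $F_2$ force $c_{j,a}$ to have the same value $c_j$ for all of them.

Choose $j<j'$ with $c_j=c_{j'}$, and take $a,a'$ as provided by $F_1$. A ternary clause of $F_2$ makes $v_{j,a,j',a'}$ true in the second model. It is also true in the other two, a contradiction.

Now let $w=\lfloor q/(10(d+1))\rfloor$, and suppose that there is a box dag with $S\le m^w/4$ nodes. A *pattern* is a partial table defined on at most one cell $(j,a)$ for each $j$. There are at most $m^{7m}$ patterns, and at most $m^{8w}$ of them have fewer than $w$ cells.

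*Pruning tables.* For a node $g$ and patterns $\tau,\tau'$, consider the remaining pairs $(\gamma,\delta)\in A^2_g$ with $\gamma\supseteq\tau$ and $\delta\supseteq\tau'$. While some such set is nonempty and has density at most $\theta$ among all pairs of tables, discard its members. Each $(g,\tau,\tau')$ is used at most once, and $Sm^{14m}\theta<1$. So some pair survives.

Separately for each $r$, prune the sets $\{\beta\supseteq\tau:(r,\beta)\in A^3_g\}$ in the same way. For each $r$, some $(r,\beta)$ survives. Afterwards, the surviving part of every set considered is empty or has density greater than $\theta$.

*Marking pointers.* Players 1 and 3 have separate sets of marked pointers, both initially empty. Process the nodes with children before parents. On reaching $g$, define the following sets.

- $X_g$ consists of the unmarked pointers of player 1 in $A^1_g$.
- For each pattern $\tau$ with fewer than $w$ cells, $Y_{g,\tau}$ consists of the unmarked pointers $r$ of player 3 for which some surviving $(r,\beta)\in A^3_g$ has $\beta\supseteq\tau$.

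Then mark the members of $X_g$ that lie in no $I$-spread subset of $X_g$ with $|I|<w$. For each $\tau$, mark the members of $Y_{g,\tau}$ that lie in no $J$-spread subset of $Y_{g,\tau}$ with $|J|<9w$. By Lemma 5, at most an $Sm^{-w}\le1/4$ fraction of either player's pointers is ever marked.

*Live nodes.* For a pointer $p$, a set $I$, and a map $\rho$ into $[q]$ defined on $I$, let $\tau(p,I,\rho)$ be the pattern $(j,p_j)\mapsto\rho(j)$, $j\in I$. Call $g$ *live* if there are sets $I,J\subseteq[m]$ with $|I|<w$ and $|J|<9w$, an injective map $\rho:I\cup J\to[q]$, and

- an $I$-spread set $X\subseteq X_g$, whose members $p$ determine $\tau=\tau(p,I,\rho)$;
- a $J$-spread set $Y\subseteq Y_{g,\tau}$, whose members $r$ determine $\tau'=\tau(r,J,\rho)$;
- a surviving pair $(\gamma,\delta)\in A^2_g$ with $\gamma\supseteq\tau$ and $\delta\supseteq\tau'$.

The root is live with $I=J=\emptyset$, since any set containing $3/4$ of all pointers is $\emptyset$-spread. We show that every live node has a live child, which is impossible in a finite acyclic graph.

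Let $g$ be live, and draw $p\in X$ and $r\in Y$ uniformly and independently. By Lemma 6, each of the following events has probability greater than $1/2$.

- The surviving pairs in $A^2_g$ that extend $(\tau,\tau')$ shatter the cells $(j,p_j)$, $j\notin I$, of $\gamma$ together with the cells $(j,r_j)$, $j\notin J$, of $\delta$.
- The tables $\beta\supseteq\tau$ for which $(r,\beta)\in A^3_g$ survives shatter the cells $(j,p_j)$, $j\notin I$. Here the lemma is applied for each fixed $r$.

Fix $p,r$ for which both events occur. Then, for every $z:[m]\to[q]$ extending $\rho$, there are surviving $(\gamma,\delta)\in A^2_g$ and $(r,\beta)\in A^3_g$ with
$$\beta(j,p_j)=\gamma(j,p_j)=\delta(j,r_j)=z(j)\qquad\text{for all }j. \tag{2}$$
On such an input no $u$-variable is a solution, and $v_{j,a,j',a'}$ is a solution only if $z(j)=z(j')$. Since $\rho$ is injective, any one such equality can be avoided. Hence $g$ is not a leaf.

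Neither $p$ nor $r$ was marked when the children of $g$ were processed. So for each child $h$ with $p\in A^1_h$, the pointer $p$ lies in an $I_h$-spread subset of $X_h$ with $|I_h|<w$. Extend $\rho$ injectively to all these $I_h$, and put $\tau_h=\tau(p,I_h,\rho)$. Whenever $r\in Y_{h,\tau_h}$, it lies in a $J_h$-spread subset of that set with $|J_h|<9w$. Extend $\rho$ injectively to all these $J_h$ as well. There are enough values, since at most $10w(d+1)\le q$ indices are involved.

Finally, extend $\rho$ arbitrarily to $z$ and choose tables as in (2). The resulting triple lies in the box of some child $h$. Thus $I_h$ is defined. The table $\beta$ witnesses $r\in Y_{h,\tau_h}$, so $J_h$ is defined too. By (2), the pair $(\gamma,\delta)$ extends $\tau_h$ and $\tau(r,J_h,\rho)$. Therefore $h$ is live, with $\rho$ restricted to $I_h\cup J_h$. ∎

Lemmas 3, 4 and 7 prove both lower bounds of case 1 for $c=1$. Dualizing gives them for $c=0$. For the other cases we remove constants by standard substitutions; compare [20, 21].

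**Lemma 8.** *Let $f\in[B]$ have $n$ variables and an $\{\land,\lor,\neg,0,1\}$-formula $\varphi$ of depth at most $d$, where $d\ge\log n$. Then $f$ has a $B$-formula of depth $O(d)$ under either of the following assumptions.*

*(a) $\mathsf S_{10}\subseteq[B]$, the formula $\varphi$ has no negations if $B\subseteq\mathsf M$, and $f\models\eta$ for a $B$-formula $\eta$ of depth at most $d$.*

*(b) $\mathsf D_1\subseteq[B]$ and $f$ is self-dual.*

*Proof.* We may assume that $f$ is not constant, that $\varphi$ has no constants, and that only variables are negated.

(a) If $f(1,\dots,1)=0$, then $x\land f(x,\dots,x)$ shows $0\in[B]$, and we put $\zeta=0$. Otherwise let $\zeta$ be a balanced conjunction of all variables. In $\varphi$, replace each disjunction $y\lor z$ by $\eta\land(y\lor z)$ and each literal $\neg x$ by $\eta\land(\zeta\lor\neg x)$. Conjoin the result with $\eta$. By (P2), all the connectives used lie in $[B]$.

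Where $\eta=0$, both $f$ and the result are false. Where $\eta=1$ and $\zeta=0$, nothing has changed. Where $\zeta=1$, all variables are true, and so are $f$, $\eta$ and the result.

(b) Replace $y\land z$ by $\mathrm{th}_3(y,z,x_1)$ and $y\lor z$ by $\mathrm{th}_3(y,z,\neg x_1)$. Both functions belong to $\mathsf D_1$. If $f\notin\mathsf D_1$, then $f(x,\dots,x)=\neg x$, so negated variables can stay. Otherwise replace each negative literal $\neg x$ of $\varphi$ by $\mathrm{th}_3(\nu,x_1,\neg x)$, where $\nu$ is the translation of a balanced disjunction of all variables.

The result agrees with $f$ whenever $x_1=0$. For $f\in\mathsf D_1$ this includes the all-zero assignment, where both are false. Both are self-dual, so they agree everywhere. ∎

**Lemma 9.** *In case 2 of Theorem 2, $\mathrm{tr}_{B',B}$ is superpolynomial.*

*Proof.* By duality, assume $\mathsf S_{10}\subseteq[B]$ or $[B]=\mathsf D_2$. With new variables $x,y$, take respectively
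$$x\land\mathrm{PM}_m\in\mathsf S_{10}\qquad\text{or}\qquad(x\land y)\lor(x\land\mathrm{PM}_m)\lor(y\land\mathrm{dual}(\mathrm{PM}_m))\in\mathsf D_2 .$$
Fact B and Lemma 8, with $\eta=x$ in the first case, give $B'$-formulae of size $m^{O(\log m)}$. Both functions restrict to $\mathrm{PM}_m$. By Facts A and B, their $B$-formulae have size $2^{\Omega(m)}$. ∎

**Lemma 10.** *The upper bounds in cases 1 and 3 of Theorem 2 hold.*

*Proof.* Let $f\in[B]$ have a $B'$-formula of size $n$.

In case 1, assume $c=1$. A disjunctive normal form of $f$, monotone if $f$ is, has depth $O(n)$. The $k$-game of $f$ has a trivial $kn$-bit protocol. Fact D and Lemma 8(a) give a $B$-formula of depth $O(n)$.

In case 3 we obtain depth $O(\log n)$. We use one observation twice: if $f\in\mathsf S^2_1$ and $B'\subseteq\mathsf M$, then the 2-game of $f$ takes $O(\log n)$ bits. Indeed, the complement of the second player's model falsifies $f$. So the players can descend the monotone formula of Fact A as in [10], always keeping a node that is true in the first model and false in that complement. We now go through (P1), up to duality.

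*$[B]$ is contained in $\mathsf V$, $\mathsf E$ or $\mathsf L$.* We may assume that $f$ depends on at least two variables. Then $[B]$ contains $\lor$, $\land$ or $x\oplus y\oplus z$, respectively, and a balanced tree of this connective defines $f$. In the affine case use $f=f(x_1,\dots,x_1)\oplus\bigoplus_i(x_i\oplus x_1)$, where $x_i$ runs over the variables on which $f$ depends.

*$\mathsf S_{10}\subseteq[B]$.* As case 2 is excluded, $B\subseteq\mathsf M$ implies $B'\subseteq\mathsf M$. So Fact A supplies the formula $\varphi$ for Lemma 8(a), and it remains to find $\eta$. If $\lor\in[B]$, take the disjunction of all variables and $f(x_1,\dots,x_1)$. If $B\subseteq\mathsf S_1$, take a variable implied by $f$.

Otherwise $\mathsf S^k_{10}\subseteq[B]\subseteq\mathsf S^k_1$ for some $k$, and by Fact D it suffices to solve the $k$-game with $O(\log n)$ bits. If $B'\subseteq\mathsf S^k_1$, use Lemma 1. If not, then $B$ is not critical, since case 1 is excluded. Thus $k=2$ and $B\subseteq\mathsf M$, and the observation applies.

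*$[B]=\mathsf D_2$.* By (P3) and duality we may assume $B'\subseteq\mathsf M$ or $B'\subseteq\mathsf S^2_1$. Since $\mathsf D_2\subseteq\mathsf S^2_1$, the observation or Lemma 1 solves the 2-game with $O(\log n)$ bits. Fact D gives a majority formula $\eta$ of depth $O(\log n)$ with $f\models\eta$. Both are true on exactly half of all assignments, so $f\equiv\eta$.

*$[B]$ is $\mathsf D_1$ or $\mathsf D$.* Use Fact A and Lemma 8(b). ∎

This completes the proof of Theorem 2. The constants are monotone, and the constant $c$ does not belong to $\mathsf S^2_c$. Taking $B'=B\cup\{0,1\}$ therefore gives the following.

**Corollary 11.** *Removing the constants from a $(B\cup\{0,1\})$-formula of size $n$ that defines a function in $[B]$ has worst-case cost between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$ if $B$ is $0$- or $1$-critical. For every other finite $B$, polynomial size suffices.*

## 5. The Cost of a Singleton Premise

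Consider the nonempty sets $\Gamma$ of $B$-formulae of total size at most $n$ that are equivalent to some $B$-formula. Let $\mathrm{mg}_B(n)$ be the least $S$ such that each of them is equivalent to a $B$-formula of size at most $S$.

**Theorem 12.** *Let $B$ be a finite set of Boolean functions. If $B$ is $0$-critical, then*
$$2^{\Omega(n/\log n)}\le\mathrm{mg}_B(n)\le2^{O(n)}.$$
*The lower bound holds for sets of two premises, and for every $B$-formula that implies both. There are also such sets of two premises for which every $B$-circuit implying both has size $2^{n^{\Omega(1)}}$. If $B$ is not $0$-critical, then $\mathrm{mg}_B$ is polynomially bounded.*

A premise that replaces $\Gamma$ for all conclusions must in particular imply the members of $\Gamma$. The lower bounds therefore apply to every such premise, even one with fresh variables.

*Proof.* Put $B'=B\cup\{\land\}$, so that $\mathrm{mg}_B(n)\le\mathrm{tr}_{B',B}(2n)$. Conjunction belongs to $\mathsf M$ and to every $\mathsf S^k_1$, but not to $\mathsf S^2_0$. Hence case 2 of Theorem 2 never applies, and case 1 applies exactly when $B$ is $0$-critical. This gives both upper bounds.

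Let $B$ be $0$-critical. Apply Lemma 3 to the set of duals of $B$, and let $\varphi_1,\varphi_2$ be the duals of the resulting formulae for $f_1,f_2$. These are $B$-formulae of size linear in the size of the triad. Their conjunction is the dual of $f$ and so belongs to $[B]$. If a $B$-formula or $B$-circuit implies both, then its dual is implied by $f$. Lemma 3(c) now gives the formula bound with the triads of Lemma 4, and the circuit bound with those of Lemma 7. ∎

## 6. Conclusion

We have determined when the equivalence in [2] between implication and singleton-premise implication can be realized by merging the premises. For sets of premises equivalent to a single $B$-formula, polynomial size suffices exactly when $B$ is not $0$-critical. The cost is not monotone along Post's lattice: it is polynomial for $\mathsf S^2_{00}$, exponential for each of $\mathsf S^3_{00}\supset\mathsf S^4_{00}\supset\cdots$, and polynomial again for their intersection $\mathsf S_{00}$.

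Our upper bounds concern size, and we have not analysed the complexity of finding the short formulae. We also leave open whether $2^{\Omega(n/\log n)}$ can be raised to $2^{\Omega(n)}$.
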